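\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Bc}{\mathcal B}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\eps}{\epsilon}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
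\DeclareMathOperator*{\argmin}{argmin}

\title{What minimum Redundancy Maximum Relevance can identify:\\
a sharp threshold for feature selection from pairwise dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum Redundancy Maximum Relevance (mRMR), HSIC-LASSO and marginal screening look at two variables at a time. We determine when such pairwise information identifies the active features, with no model for the response. For $p$ Gaussian features, $s<p$ of which are active, identification holds for every conditional law of the response and almost every covariance matrix if and only if $p>s(s+1)/2$. Inactive features therefore help: each one supplies a projection of the regression function. This result follows from an exact threshold for each joint law of the active features and the response. For categorical features, the threshold is exponential in $s$. We then show that the population sparse mRMR criterion can select exactly the inactive features, and we replace it by a convex lifted criterion that remains pairwise. After a small random perturbation of an arbitrary covariance matrix, it recovers the active set of any fixed conditional law from polylogarithmically many observations. When the unperturbed matrix has bounded spectrum, its requirement on $p$ matches the threshold up to logarithmic factors.
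\end{abstract}

\section{Introduction}

Many model-free methods for feature selection are built from bivariate quantities. Sure independence screening \cite{fan2008,li2012} ranks the features $X_1,\ldots,X_p$ by their association with a response $Y$. The mRMR criterion of \cite{peng2005} also accounts for the association between two features, and so do its continuous versions, the HSIC-LASSO of \cite{yamada2014} and the sparse mRMR (SmRMR) of Naylor, Poignard, Climente-Gonz\'alez and Yamada \cite{naylor2025}. The object of interest is the set $\Sc$ of active features, on which the conditional law of $Y$ depends.

The available theory stops short of $\Sc$. Screening results assume that every active feature has a marginal signal, and they retain the inactive features that are correlated with the active ones. The results of \cite{poignard2020,naylor2025} concern the support of a pseudo-true parameter, whose relation to $\Sc$ is left open. Information-theoretic justifications of mRMR rest on independence assumptions \cite{brown2012}, and support recovery by marginal regression has been studied in the linear model \cite{kazemitabar2019}. On the negative side, \cite{liu2024} showed that maximizing a joint HSIC can miss active features, and noted that their examples do not extend to the HSIC-LASSO. It is also well known that $Y=\mathrm{sgn}(X_1X_2)$ is independent of each feature when the features are independent and symmetric. Behind these facts lies a question that involves no particular algorithm: \emph{when do the laws of the pairs $(X_k,Y)$ and $(X_k,X_l)$ determine $\Sc$?}

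In this paper, we answer this question for generic Gaussian and categorical features. Let $s=\card(\Sc)<p$. We make three contributions.
\begin{itemize}
\item[(1)] For Gaussian features with $p>s(s+1)/2$, for every conditional law of $Y$ and almost every covariance matrix, $\Sc$ is the unique smallest set that explains the pairwise laws. This includes pure interactions of any order. If $p\le s(s+1)/2$, there are models in which \emph{every} set of $s$ features explains them exactly (Theorem \ref{th:main}). Both statements come from a threshold that applies to each individual law of $(X_\Sc,Y)$ (Theorem \ref{th:order}). For features with $q$ categories, the condition becomes $1+p(q-1)>q^s$ (Theorem \ref{th:cat}).
\item[(2)] The existing criteria do not extract this information. For projection correlation, and for HSIC with any bounded characteristic kernel, the pseudo-true support of SmRMR can be the complement of $\Sc$ in a Gaussian linear model (Proposition \ref{pr:fail}).
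\item[(3)] A convex pairwise criterion, the lifted mRMR, recovers $\Sc$ in ultra high dimension under a randomly perturbed covariance matrix (Theorem \ref{th:lift} and Corollary \ref{co:lift}). It needs no incoherence or marginal signal assumption, and it allows for a non-Gaussian component in the features.
\end{itemize}

Several ingredients come from earlier work. First and second order Gaussian moments underlie sliced inverse regression \cite{li1991} and principal Hessian directions \cite{li1992}. The former is pairwise but misses symmetric dependence, while the latter uses the triples $(X_k,X_l,Y)$. Our order of a feature is a coordinate-wise relative of the generative exponent of \cite{damian2025}, and Lemma \ref{le:two} is a version of their Proposition 6 on generic linear transformations; see \cite{cornacchia2025} for random shifts. These works use the joint law of the data. The polynomial constraints behind our threshold are analogous to the moment conditions of tomography \cite{ludwig1966,logan1975}. The lifted criterion is close to the $\ell_1$ recovery of a sparse matrix from quadratic measurements in \cite{chen2015}. There the sensing vectors are independent with independent entries, whereas ours are the columns of a single covariance matrix. We analyze it with the golfing scheme of \cite{gross2011,candes2011}, in a smoothed model in the spirit of \cite{spielman2004}. To our knowledge, the identification thresholds are new.

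Section \ref{sec:frame} sets up the problem and gives the counterexample. Section \ref{sec:ident} states the thresholds, and Section \ref{sec:lift} studies the lifted mRMR. Auxiliary lemmas are in Appendix \ref{app:prelim} and the proofs are in Appendix \ref{app:proofs}.

\medskip
\noindent\textbf{\emph{Notations.}} We write $[p]=\{1,\ldots,p\}$, with $p\ge2$. For $T\subseteq[p]$ and a matrix $\Sigma$, $\Sigma_{Tk}$ is the vector $(\Sigma_{jk})_{j\in T}$, and $\|\Sigma\|_{\rm op}$ is the spectral norm. A \emph{form} is a homogeneous polynomial. For an array $\theta$ with entries in a Hilbert space, $\|\theta\|_1$, $\|\theta\|_2$ and $\|\theta\|_\infty$ are the usual norms of the array of the norms of its entries. The letter $C$ denotes absolute constants that may change from line to line. ``Almost every'' refers to Lebesgue measure.

\section{Framework}\label{sec:frame}

\subsection{Active features and pairwise laws}

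The response takes values in a standard Borel space. Its conditional law $Q(\cdot|x)$ given $X=x$ is called a \emph{mechanism}, and it is arbitrary. We fix a measurable map $\phi$ from the response space to a separable real Hilbert space $\Gc$ such that $\|\phi\|\le1$ and $\Eb[\phi(Y)]$ determines the law of $Y$. Examples are the feature map of the Gaussian kernel, and $\phi(y)=y$ for $y\in\{0,1\}$. The mechanism is then encoded by
\[
F(x)=\int\phi(y)\,Q(dy|x).
\]
Feature $j$ is inactive if $F$ is almost everywhere equal to a function that does not involve $x_j$ (everywhere, for categorical features). When $X$ has a positive density, this means that $Y$ is independent of $X_j$ given the other features. The remaining features form the active set $\Sc$, of size $s\ge1$. We take $Q$ and $F$ to be functions of $x_\Sc$.

\begin{definition}
Given the law of $X$, a set $T\subseteq[p]$ is \emph{compatible} with $Q$ if some mechanism depending only on $x_T$ produces a response $Y'$ such that $(X_k,Y')$ and $(X_k,Y)$ have the same law for every $k\in[p]$.
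\end{definition}

No population criterion built from pairwise laws can rule out a compatible set, whatever the association measure. Every superset of a compatible set is compatible. The best that one can hope for is thus that $\Sc$ is the unique smallest compatible set.

To vary the signal strength, let $Q_\eps=(1-\eps)\Pb_Y+\eps Q$ for $0<\eps\le1$, where $\Pb_Y$ is the law of $Y$. This mechanism has the same active set as $Q$, and it is encoded by $F_\eps=(1-\eps)\Eb[F(X)]+\eps F$. We measure the pairwise evidence against $T$ by
\[
\Delta_\eps(T)=\inf_{F'}\ \max_{k\in[p]}\ \big\|\Eb[F_\eps(X)-F'(X)\,|\,X_k]\big\|_{L^2},
\]
where $F'$ encodes a mechanism depending only on $x_T$. If $T$ is compatible with $Q_\eps$, then $\Delta_\eps(T)=0$.

\subsection{Penalized mRMR}

Given an association measure $\D$, the pseudo-true parameter of SmRMR \cite{naylor2025} minimizes
\begin{equation}\label{eq:smrmr}
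\mathbb L(\theta)=-\sum_{k=1}^p\theta_k\D(X_k,Y)+\frac12\sum_{k,l=1}^p\theta_k\theta_l\D(X_k,X_l),\qquad\theta\in\Rb_+^p.
\end{equation}
When $\D$ is the normalized HSIC, this is also the population loss of the HSIC-LASSO. The support of the minimizer can be wrong on every coordinate.

\begin{proposition}\label{pr:fail}
Let $\D$ be the squared projection correlation \cite{zhu2017}, or the normalized HSIC \cite{gretton2005} with a bounded characteristic kernel common to all variables. Let $0<a<\rho<1$, let $X_1,\xi_1,\ldots,\xi_p$ be independent standard Gaussian variables, and set
\[
Y=aX_1+\sqrt{1-a^2}\,\xi_1,\qquad X_k=\rho X_1+\sqrt{1-\rho^2}\,\xi_k,\quad 2\le k\le p.
\]
Then $\Sc=\{1\}$, but for all large $p$ the unique minimizer of \eqref{eq:smrmr} has support $\{2,\ldots,p\}$.
\end{proposition}

\subsection{Gaussian features as projections}\label{sec:proj}

Let $X\sim\mathcal N(0,\Sigma)$ with $\Gamma=\Sigma_{\Sc\Sc}$ positive definite. For $u\in\Rb^\Sc$, define
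\begin{equation}\label{eq:G}
G(u)=\Eb[F(X_\Sc+u)]=\Eb\big[F(X_\Sc)\,e^{u^\top\Gamma^{-1}X_\Sc-u^\top\Gamma^{-1}u/2}\big]=\sum_{m\ge0}P_m(u).
\end{equation}
The function $G$ is entire, and $P_m$ is its $\Gc$-valued homogeneous part of degree $m$. For $m\ge1$, each coefficient of $P_m$ equals $\Eb[w(X_\Sc)\phi(Y)]$ for a polynomial $w$ with $\Eb[w(X_\Sc)]=0$.

Tilting the law of $X$ by $e^{\tau X_k}$ shifts the mean of $X_\Sc$ by $\tau\Sigma_{\Sc k}$. With the Hermite polynomials defined by $e^{\tau x-\tau^2\Sigma_{kk}/2}=\sum_m\tau^mH_{m,k}(x)/m!$, this gives
\begin{equation}\label{eq:slice}
\Eb\big[F(X_\Sc)e^{\tau X_k-\tau^2\Sigma_{kk}/2}\big]=G(\tau\Sigma_{\Sc k}),\qquad
\Eb[F(X_\Sc)H_{m,k}(X_k)]=m!\,P_m(\Sigma_{\Sc k}).
\end{equation}
These identities hold for any bounded or polynomial $F$, even if $\Sigma$ is singular. Since the Hermite polynomials are complete, \emph{the law of $(X_k,Y)$ carries the same information as the restriction of $G$ to the line spanned by $\Sigma_{\Sc k}$}. Each feature correlated with $X_\Sc$ contributes a line, whether it is active or not.

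\begin{definition}
The \emph{order} $m_j$ of a feature $j\in\Sc$ is the smallest $m$ such that $P_m$ involves $u_j$.
\end{definition}

The order is finite because Gaussian convolution is injective on bounded functions. It depends only on the law of $(X_\Sc,Y)$, and not on $\phi$, because $\Eb[w(X_\Sc)\phi(Y)]=0$ is equivalent to $\Eb[w(X_\Sc)|Y]=0$ for a centered $w$. For instance, $m_1=1$ if $Y=X_1+\xi$, and $m_1=m_2=2$ if $Y=X_1X_2+\xi$, where $\xi$ is an independent Gaussian noise.

\section{Identification}\label{sec:ident}

\subsection{Gaussian features}

Our first result puts no restriction on the mechanism or on the covariance of the active features. Only the entries of $\Sigma$ that involve an inactive feature are generic. We call a function \emph{band-limited} if it is the Fourier transform of a finite complex measure with compact support. Trigonometric polynomials are examples.

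\begin{theorem}\label{th:order}
Fix a mechanism $Q$ with $s<p$ and a positive definite $\Gamma$. For almost every positive definite $\Sigma$ with $\Sigma_{\Sc\Sc}=\Gamma$, the following holds for every $T\not\supseteq\Sc$ of size $t\ge s$. Let
\[
m=\min_{j\in\Sc\setminus T}m_j,\qquad N=\binom{t+m-1}{m}.
\]
\begin{itemize}
\item[(i)] If $p>N$, then $\inf_{0<\eps\le1}\Delta_\eps(T)/\eps>0$. In particular, $T$ is not compatible with $Q$.
\item[(ii)] If $p\le N$, then $\Delta_\eps(T)/\eps\to0$ as $\eps\to0$.
\item[(iii)] If $p\le N$, $Y$ is binary and $x\mapsto Q(\{1\}|x)$ is band-limited, then $T$ is compatible with $Q_\eps$ for all sufficiently small $\eps$.
\end{itemize}
\end{theorem}

The number $N$ is the dimension of the space of forms of degree $m$ in $t$ variables. Above $N$, there are too many lines for a wrong set to reproduce the Hermite coefficients of order $m$. Parts (ii) and (iii) show that, for weak signals, this is the only obstruction.

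The orders can be arbitrarily large for special values of $\Gamma$. For almost every $\Gamma$, however, they are at most two. This leads to a threshold that is free of the mechanism.

\begin{theorem}\label{th:main}
Let $1\le s<p$ and $X\sim\mathcal N(0,\Sigma)$.
\begin{itemize}
\item[(i)] Suppose $p>s(s+1)/2$. For every mechanism with $s$ active features and almost every positive definite $\Sigma$, the only compatible set with at most $s$ elements is $\Sc$.
\item[(ii)] Suppose $p\le s(s+1)/2$, and let $Y$ be binary with
\[
\Pb(Y=1|X=x)=\tfrac12+\tfrac\eps2\cos(x_1+\cdots+x_s).
\]
For almost every positive definite $\Sigma$, there is $\eps_0(\Sigma)>0$ such that every set of $s$ features is compatible when $0<\eps\le\eps_0(\Sigma)$.
\end{itemize}
Consequently, the conclusion of (i) holds if and only if $p>s(s+1)/2$.
\end{theorem}

For example, ten active features are generically identified among $56$ features, however they act on $Y$, and this fails among $55$. When $2s\le p\le s(s+1)/2$, part (ii) provides two models with the same pairwise laws and disjoint active sets. Any nonempty selection based on these laws then has a false discovery proportion of at least $1/2$ in one of the two models. A null set of covariance matrices must be excluded in (i), as $Y=\mathrm{sgn}(X_1X_2)$ with $\Sigma=I_p$ shows.

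\subsection{Categorical features}

The original mRMR algorithm is usually applied to discretized features. In that setting there is no analogue of the decomposition by degree in \eqref{eq:slice}, and many more features are needed.

\begin{theorem}\label{th:cat}
Let $X$ take values in $\{0,\ldots,q-1\}^p$ with $q\ge2$, and fix a mechanism $Q$. For almost every law of $X$ in the probability simplex, the following holds for every $T\not\supseteq\Sc$ of size $t$.
\begin{itemize}
\item[(i)] If $1+p(q-1)>q^t$, then $T$ is not compatible with $Q$.
\item[(ii)] If $1+p(q-1)\le q^t$, then $T$ is compatible with $Q_\eps$ for all sufficiently small $\eps$.
\end{itemize}
\end{theorem}

Pairwise laws thus identify about $\sqrt{2p}$ active Gaussian features, but only about $\log_qp$ categorical ones. When $q\ge p-1$, any two features explain any sufficiently weak signal. The response can be left free of any model, but some structure on the features is indispensable.

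\section{Lifted mRMR and its asymptotic properties}\label{sec:lift}

\subsection{The criterion}

For $m\in\{1,2\}$ and $\ii=(i_1,\ldots,i_m)\in[p]^m$, let
\[
r_k=\Cov\big(X_k^m,\phi(Y)\big),\qquad A_{k\ii}=\prod_{a=1}^m\Sigma_{ki_a},\qquad
\theta^{(m)}_\ii=\partial_{i_1}\cdots\partial_{i_m}G(0),
\]
where $G(u)=\Eb[F(X_\Sc+u)]$ and $\theta^{(m)}_\ii=0$ for $\ii\notin\Sc^m$. For Gaussian features, \eqref{eq:slice} reads $r=A\theta^{(m)}$. When $m=2$, this is a system of $p$ equations in $p(p+1)/2$ unknowns with a sparse solution.

Given $n$ independent observations, let $\widehat r_k$ be the sample covariance of $X_k^m$ and $\phi(Y)$. Let $\widehat A$ be built like $A$ from the sample second moments of $X$. The \emph{lifted mRMR} estimator is
\begin{equation}\label{eq:lift}
\widehat\theta^{(m)}\in\argmin_\theta\ -\frac1p\sum_\ii\big\langle\theta_\ii,(\widehat A^\top\widehat r)_\ii\big\rangle
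+\frac1{2p}\sum_{\ii,\jj}(\widehat A^\top\widehat A)_{\ii\jj}\langle\theta_\ii,\theta_\jj\rangle+\lambda\|\theta\|_1,
\end{equation}
where $\theta$ ranges over the symmetric $\Gc$-valued arrays indexed by $[p]^m$. Like \eqref{eq:smrmr}, the criterion has a relevance term and a redundancy term, and both are computed from pairwise statistics. The weights are now vectors, and for $m=2$ they are attached to pairs of features. They lie in the span of $\phi(Y_1),\ldots,\phi(Y_n)$, so \eqref{eq:lift} is a group LASSO with at most $np^2$ real variables. Given a threshold $\nu>0$, we select
\[
\widehat\Sc=\{j:\widehat\gamma_j>\nu\},\qquad
\widehat\gamma_j=\max\Big(\|\widehat\theta^{(1)}_j\|,\ \max_i\|\widehat\theta^{(2)}_{ij}\|\Big).
\]
We define $\gamma_j$ in the same way from $\theta^{(1)}$ and $\theta^{(2)}$.

\subsection{Support recovery}

We replace the generic covariance matrix by a random perturbation of an arbitrary one.

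\begin{assumption}\label{as:design}
Let $0<\sigma\le1$ and let $W$ be a $p\times d$ matrix with independent $\mathcal N(0,1)$ entries. Given $W$, the features are $X=V+\sigma d^{-1/2}W\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of $V$. The vector $V$ is centered, with a positive definite covariance matrix $\Psi$ such that $\max_k\Psi_{kk}\le1$. Neither $Q$ nor the law of $V$ depends on $W$. Moreover, one of the following holds.
\begin{itemize}
\item[(a)] $V$ is Gaussian. We then set $\kappa=\min\{\sqrt p,\max(1,\|\Psi\|_{\rm op})\}$ and $\omega=0$.
\item[(b)] $\max_k\Eb[\exp(V_k^2/4)]\le2$, the characteristic function of $V_\Sc$ has no zero, and the covariance matrices of $(V_k)_k$ and $(V_k^2)_k$ have spectral norm at most $\kappa$, where $\kappa\ge1$. We then set $\omega=\sqrt{\kappa/p}$.
\end{itemize}
\end{assumption}

Thus $\Sigma=\Psi+\sigma^2WW^\top/d$, and the estimator does not know this decomposition. Case (a) allows $\Psi$ to be as badly conditioned as one likes. Case (b) is an approximate factor model with a non-Gaussian idiosyncratic part.

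\begin{theorem}\label{th:lift}
There are absolute constants $C_0,C_1$ with the following property. Suppose that Assumption \ref{as:design} holds and that
\begin{equation}\label{eq:dim}
d\ge C_0\,s\log^2p,\qquad p\ge C_0\,\kappa\,\sigma^{-4}sd\log^5p .
\end{equation}
Let $M=\sigma^{-4}sd\log^2p$ and $C_0(\sqrt{\log(p)/n}+\omega)\le\lambda\le1/M$. Then, for every mechanism with $s$ active features, with probability at least $1-1/p$ over $W$ and the sample,
\[
\max_{m\in\{1,2\}}\|\widehat\theta^{(m)}-\theta^{(m)}\|_\infty\le C_1\lambda M^2 .
\]
On this event, $\{j:\gamma_j>2\nu\}\subseteq\widehat\Sc\subseteq\Sc$ for every $\nu\ge C_1\lambda M^2$. Moreover, $\min_{j\in\Sc}\gamma_j>0$ almost surely.
\end{theorem}

In particular, the false discovery rate with respect to the true active set is at most $1/p$. This bound is averaged over $W$, and it is not conditional on a screening event.

If $\sigma$ and $\kappa$ are constant and $d=\lceil C_0s\log^2p\rceil$, condition \eqref{eq:dim} asks for $p$ of order $s^2\log^7p$. The exponent of $s$ cannot be lowered by any criterion based on pairwise laws. Indeed, Theorem \ref{th:main}(ii) also holds for almost every $W$ in case (a) with $d\ge s$, as shown at the end of its proof.

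\begin{corollary}\label{co:lift}
Fix any mechanism, $\sigma$ and the law of $V_\Sc$. Let $p\to\infty$ under Assumption \ref{as:design} with $\kappa\le\sqrt p$, which is automatic in case (a), and with $d=\lceil C_0s\log^2p\rceil$. Take $\lambda=C_0(\sqrt{\log(p)/n}+\omega)$ and $\nu=\sqrt\lambda$. There is $a<\infty$, depending only on the fixed quantities, such that $\Pb(\widehat\Sc=\Sc)\to1$ whenever $n\ge(\log p)^a$.
\end{corollary}

In case (a), these tuning parameters depend only on $n$ and $p$.

\section{Conclusion}

With generic Gaussian features, pairwise laws determine the active set of every mechanism exactly when $p>s(s+1)/2$. Correlated inactive features, which mRMR treats as redundant, are what makes this possible. The usual quadratic criterion can fail completely, whereas a lifted version of it reaches the threshold up to logarithmic factors.

The results have some limits. The non-identification statements concern population laws and weak signals, so a strong signal may be identified below the threshold. The exponents in the sample size have not been optimized, and we have not evaluated the estimator numerically. Finally, the perturbation in Assumption \ref{as:design} is small entrywise but not in spectral norm. This matters for the statistics used here: if $\|\Sigma\|_{\rm op}$ is bounded, then $\sum_{k,i,j}\Sigma_{ki}^2\Sigma_{kj}^2=O(p)$, so a typical column of $A$ has norm $O(p^{-1/2})$ when $m=2$.

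\appendix
\section{Preliminary results}\label{app:prelim}

\subsection{Generic covariance matrices}

\begin{lemma}\label{le:two}
Let $F:\Rb^\Sc\to\Gc$ be bounded and depend on $x_j$, and define $G$ by \eqref{eq:G}. There are a unit vector $g\in\Gc$ and a derivative $\partial$, equal to $\partial_j$ or to some $\partial_i\partial_j$, such that $\Gamma\mapsto\langle g,\partial G(0)\rangle$ is real analytic and not identically zero on the positive definite cone. In particular, $m_j\le2$ for almost every $\Gamma$.
\end{lemma}

\begin{proof}
Choose $g$ such that the tempered distribution $\Theta=\partial_j\langle g,F\rangle$ is nonzero. If $\varphi_\Gamma$ is the $\mathcal N(0,\Gamma)$ density, then
\[
\partial_j\langle g,G\rangle(0)=\Theta(\varphi_\Gamma),\qquad\nabla\partial_j\langle g,G\rangle(0)=\Gamma^{-1}\Theta(x\varphi_\Gamma).
\]
These are integrals of a bounded function against derivatives of $\varphi_\Gamma$, so they are analytic in $\Gamma$. Suppose that they all vanish identically. Then $\Theta$ annihilates $e^{-x^\top\Omega x/2}$ and each $x_ie^{-x^\top\Omega x/2}$, for every positive definite $\Omega$. Differentiating repeatedly in $\Omega$ at the identity shows that $\Theta$ annihilates every polynomial multiple of $e^{-\|x\|^2/2}$. These functions are dense in the Schwartz space, so $\Theta=0$, a contradiction. The last claim holds because the zero set of a nonzero analytic function is null.
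\end{proof}

\begin{lemma}\label{le:rank}
Fix a positive definite $\Gamma$, an integer $m\ge2$ and a set $T\not\supseteq\Sc$ of size $t\ge s$. Let $U=\Sc\cup T$. Let $\Vc_0$ be the space of real forms of degree $m$ in $u_T$. Let $P$ be a real form of degree $m$ in $u_\Sc$ that involves a variable outside $T$, and put $\Vc_1=\Vc_0\oplus\Rb P$. For almost every symmetric $\Sigma$ with $\Sigma_{\Sc\Sc}=\Gamma$, the map $R\mapsto(R(\Sigma_{Uk}))_{k\in[p]}$ has rank $\min(p,\dim\Vc)$ on each of the spaces $\Vc=\Vc_0,\Vc_1$.
\end{lemma}

\begin{proof}
Minors are polynomials in the free entries of $\Sigma$. For each space, it is therefore enough to exhibit one symmetric matrix, not necessarily positive definite, for which the rank is maximal. The vectors $\Sigma_{Uk}$ with $k\notin U$ are unconstrained, and each can be chosen to raise the rank by one until the map is injective. We may thus assume that $U=[p]$. Write $v_k=\Sigma_{Tk}$.

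Suppose that we can arrange the following: $(v_i)_{i\in T}$ is a basis of $\Rb^T$, and each $v_k$ with $k\in\Sc\setminus T$ equals $v_i+v_{i'}$ for a two-element set $\{i,i'\}\subseteq T$, with different sets for different $k$. Let $(y_i)_{i\in T}$ be the coordinates in this basis. Evaluating the forms $y_i^2$ and the corresponding $y_iy_{i'}$ at the $p$ points gives a triangular matrix with unit diagonal. Multiplying these forms by $\ell^{m-2}$, where $\ell$ is linear and nonzero at every $v_k$, gives rank $p$ on $\Vc_0$, and hence on $\Vc_1$.

\emph{Case $T_0:=\Sc\cap T\ne\emptyset$.} Fix $i_0\in T_0$ and an injection $\iota:\Sc\setminus T\to T_1:=T\setminus\Sc$, which exists since $t\ge s$. Set $\Sigma_{T_0\iota(k)}=\Gamma_{T_0k}-\Gamma_{T_0i_0}$ for $k\in\Sc\setminus T$, and set the other columns of $\Sigma_{T_0T_1}$ to zero. Take $\Sigma_{T_1T_1}$ to be a large multiple of the identity, so that $\Sigma_{TT}$ is invertible. Finally, set $\Sigma_{T_1k}=\Sigma_{T_1i_0}+\Sigma_{T_1\iota(k)}$. Then $v_k=v_{i_0}+v_{\iota(k)}$, as required.

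\emph{Case $\Sc\cap T=\emptyset$.} Now $\Sigma_{TT}$ and $\Sigma_{T\Sc}$ are free. If $t\ge3$, the above arrangement is possible because $s\le t\le\binom t2$. If $t=1$, a positive diagonal $\Sigma$ works for both spaces. If $t=2$, pairwise non-proportional $v_k$ give rank $\min(p,m+1)$ on $\Vc_0$, by the Vandermonde determinant. This leaves only the space $\Vc_1$ with $s=m=2$, say $\Sc=\{1,2\}$ and $T=\{3,4\}$. Take $v_3=v_4=(1,1)^\top$. For a generic $\Sigma_{\Sc T}$, the vectors $v_1,v_2,v_3$ are pairwise non-proportional and $P(\Sigma_{\Sc3})\ne P(\Sigma_{\Sc4})$. Let $R+cP$ vanish at the four points, with $R\in\Vc_0$. The last two points give $c=0$, and the first three then give $R=0$.
\end{proof}

\subsection{A dual certificate}

Let $L=\log p$. We use three standard inequalities.
\begin{itemize}
\item[(I1)] A Hilbert-valued polynomial $\xi$ of degree $h\le4$ in independent standard Gaussian variables satisfies $\|\xi\|_{L^a}\le(a-1)^{h/2}\|\xi\|_{L^2}$ for $a\ge2$. The scalar case is in \cite[Chapter 5]{janson1997}, and the general case follows by Minkowski's inequality. Taking $a=10L$ gives $\Pb(\|\xi\|>CL^{h/2}\|\xi\|_{L^2})\le p^{-10}$.
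\item[(I2)] The singular values of an $s\times d$ standard Gaussian matrix, $s\le d$, lie within $\sqrt s+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{davidson2001}.
\item[(I3)] Let $\xi$ be Hilbert-valued with $\Eb[\exp(\|\xi\|/K)]\le2$, and let $0<x\le n$. The mean of $n$ independent copies of $\xi$ is within $CK\sqrt{x/n}$ of $\Eb[\xi]$ with probability at least $1-2e^{-x}$ \cite[Theorem 3.3]{pinelis1994}.
\end{itemize}

We now work under Assumption \ref{as:design} and \eqref{eq:dim} with $C_0$ large, so that $p$ is large and $s^2\le p$. Let $w_k$ be the $k$-th row of $W$, and let $W_\Sc$ consist of the rows indexed by $\Sc$. With $\alpha=\sigma^2/d$, we have $\Sigma_{ki}=\Psi_{ki}+\alpha w_k^\top w_i$. Let $\mathcal E$ be the event that $\max_k\|w_k\|\le2\sqrt d$ and that the singular values of $W_\Sc$ lie in $[\sqrt d/2,2\sqrt d]$. By (I2), $\Pb(\mathcal E^c)\le p^{-7}$. Since $|\Psi_{ki}|\le1$ and $\sum_k\Psi_{ki}^2\le\|\Psi\|_{\rm op}$, we have on $\mathcal E$
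\begin{equation}\label{eq:basic}
\max_{k,i}|\Sigma_{ki}|\le5,\qquad\max_i\sum_k\Psi_{ki}^2\le\kappa^2,\qquad\max_k\|\Sigma_{\Sc k}\|^2\le C\kappa .
\end{equation}

\begin{lemma}\label{le:cert}
Let $m\in\{1,2\}$. Let $\beta_0$ be a symmetric Hilbert-valued array indexed by $\Sc^m$ that is a measurable function of $W_\Sc$ and satisfies $\|\beta_0\|_\infty\le1$. With probability at least $1-p^{-5}$, there is $z=(z_k)_{k\in[p]}$ such that
\[
\|z\|_\infty\le\frac{CM}p,\qquad\sum_{\ii\in\Sc^m}\|(A^\top z)_\ii-\beta_{0,\ii}\|\le\frac18,\qquad\max_{\ii\notin\Sc^m}\|(A^\top z)_\ii\|\le\frac12 .
\]
\end{lemma}

\begin{proof}
We condition on $W_\Sc$, with singular values as in $\mathcal E$, and all bounds are stated on $\mathcal E$. For a symmetric array $\beta$ indexed by $\Sc^m$, put $|\beta|=s^{-m/2}\|\beta\|_2\le\|\beta\|_\infty$. Write $w_\ii=(w_{i_1},\ldots,w_{i_m})$.

\emph{Step 1: an interpolating map.} Let $W^+=W_\Sc^\top(W_\Sc W_\Sc^\top)^{-1}$, so that $\|W^+\|_{\rm op}\le2/\sqrt d$. Let $\Pi$ be the orthogonal projector onto $\ker W_\Sc$. Define a symmetric $m$-linear map $B_\beta$ on $\Rb^d$ by its array of coefficients:
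\[
B_\beta=W^+\beta\quad(m=1),\qquad
B_\beta=W^+\beta W^{+\top}-\frac{\tr(W^+\beta W^{+\top})}{d-s}\,\Pi\quad(m=2).
\]
Then $B_\beta(w_\ii)=\beta_\ii$ for $\ii\in\Sc^m$, and $\tr B_\beta=0$ if $m=2$. The squared trace of a matrix of rank at most $s$ is at most $s$ times its squared Frobenius norm. Hence
\begin{equation}\label{eq:Bnorm}
\|B_\beta\|_2\le Cd^{-m/2}\|\beta\|_2 .
\end{equation}
Let $J=\lceil\log_2s\rceil+2$. Choose disjoint batches $K_1,\ldots,K_J\subseteq[p]\setminus\Sc$ of common size $p_0=\lfloor(p-s)/J\rfloor\ge p/(CL)$. For $k\notin\Sc$, set
\[
z_k(\beta)=\frac{B_\beta(w_k,\ldots,w_k)}{m!\,p_0\,\alpha^m},\qquad b=\frac{(sd)^{m/2}}{p_0\sigma^{2m}},\qquad\eta=C_2L^2\big(b\kappa+\sqrt b\big),
\]
where $C_2$ is a large absolute constant. By \eqref{eq:dim}, $b\le C/(C_0\kappa L^4)$. So $\eta$ can be made as small as we wish by increasing $C_0$, and we assume $\eta\le1/4$. Fix $\beta$ and let $k\notin\{i_1,\ldots,i_m\}$. Integration over $w_k$, with the zero trace when $m=2$, gives
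\begin{equation}\label{eq:mean}
\Eb_{w_k}[z_k(\beta)A_{k\ii}]=B_\beta(w_\ii)/p_0,\qquad\Eb_{w_k}\|z_k(\beta)\|^2\le Cb^2|\beta|^2 .
\end{equation}

\emph{Step 2: three deviation bounds.} For $\ii\in[p]^m$, let $D$ be the set of its entries outside $\Sc$. Each of the following bounds fails on $\mathcal E$ with probability at most $p^{-10}$. In \eqref{eq:d1} and \eqref{eq:d2}, $\beta$ may depend on the rows in $K_1,\ldots,K_{l-1}$. In \eqref{eq:d3}, it may depend on all the rows outside $D$.
\begin{align}
\|z_k(\beta)\|&\le CLb|\beta|,&&k\in K_l,\label{eq:d1}\\
\Big\|\sum_{k\in K_l\setminus D}\big(z_k(\beta)A_{k\ii}-B_\beta(w_\ii)/p_0\big)\Big\|&\le\eta|\beta|,&&\ii\in[p]^m,\label{eq:d2}\\
\|B_\beta(w_\ii)\|&\le CL\sqrt{s/d}\,\|\beta\|_\infty,&&\ii\notin\Sc^m.\label{eq:d3}
\end{align}
Bound \eqref{eq:d1} follows from \eqref{eq:mean} and (I1). For \eqref{eq:d2}, condition on the rows outside $K_l\setminus D$. The summands are then independent centered polynomials of degree at most four. By H\"older's inequality and (I1), the second moment of the sum is at most
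\[
Cb^2|\beta|^2\sum_{k\in K_l}\prod_{a=1}^m\big(\Psi_{ki_a}^2+\alpha^2\|w_{i_a}\|^2\big)
\le Cb^2|\beta|^2\big(\kappa^2+p_0(\sigma^4/d)^m\big)\le C(b^2\kappa^2+b)|\beta|^2 .
\]
We used \eqref{eq:basic} and $b^2p_0(\sigma^4/d)^m=s^m/p_0\le b$. Now apply (I1).

For \eqref{eq:d3}, we bound the second moment of $B_\beta(w_\ii)$ over the rows in $D$. If all the entries of $\ii$ are outside $\Sc$, it is at most $2\|B_\beta\|_2^2\le C(s/d)^m\|\beta\|_\infty^2$, where the zero trace is used when $i_1=i_2$. Otherwise $m=2$ and exactly one entry $j$ is in $\Sc$. Then $B_\beta w_j=W^+\beta_{\cdot j}$, so the second moment is at most $4(s/d)\|\beta\|_\infty^2$. Apply (I1) again.

We use these bounds at most $Cp^2J$ times below. They all hold, together with $\mathcal E$, with probability at least $1-p^{-5}$.

\emph{Step 3: the construction.} Define linear maps on the arrays indexed by $\Sc^m$ by
\[
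\mathcal R_l\beta=\beta-\sum_{k\in K_l}z_k(\beta)\,\Sigma_{\Sc k}^{\otimes m},
\]
and let $\beta_l=\mathcal R_l\beta_{l-1}$. Put $z_k=z_k(\beta_{l-1})$ for $k\in K_l$, and $z_k=0$ outside the batches. For $\ii\in\Sc^m$, bound \eqref{eq:d2} says that $\|\mathcal R_l\beta\|_\infty\le\eta|\beta|$, which also gives $\|\mathcal R_l\beta\|_2\le\eta\|\beta\|_2$. Hence $\|\beta_l\|_\infty\le\eta^l$. By \eqref{eq:d1}, $\|z\|_\infty\le CLb\le CM/p$. On $\Sc^m$, we have $\beta_0-A^\top z=\beta_J$, and $\|\beta_J\|_1\le s^24^{-J}\le1/8$. This proves the first two claims.

\emph{Step 4: the other columns.} Fix $\ii\notin\Sc^m$. We use \eqref{eq:d2} for the rows outside $D$, and \eqref{eq:d1} with \eqref{eq:basic} for the at most two rows in $D$. This gives
\begin{equation}\label{eq:off}
\|(A^\top z)_\ii\|\le C\eta+\sum_{l=0}^{J-1}\|B_{\beta_l}(w_\ii)\| .
\end{equation}
The arrays $\beta_l$ may depend on the rows in $D$, so \eqref{eq:d3} does not apply to them. Let $\widetilde\beta_l$ be given by the same recursion with the terms $k\in D$ removed, and let $\delta_l=\beta_l-\widetilde\beta_l$. Then $\delta_0=0$ and
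\[
\delta_l=\mathcal R_l\delta_{l-1}-\sum_{k\in K_l\cap D}z_k(\widetilde\beta_{l-1})\,\Sigma_{\Sc k}^{\otimes m}.
\]
Both $\delta_{l-1}$ and $\widetilde\beta_{l-1}$ depend only on the earlier batches. By \eqref{eq:d1} and \eqref{eq:basic}, the last sum has $\ell_2$ norm at most $CLb\kappa|\widetilde\beta_{l-1}|\le\eta(\eta^{l-1}+\|\delta_{l-1}\|_2)$. Thus $\|\delta_l\|_2\le2\eta\|\delta_{l-1}\|_2+\eta^l$, and so $\sum_l\|\delta_l\|_2\le3\eta$. Applying \eqref{eq:d3} to $\widetilde\beta_l$ and \eqref{eq:Bnorm} to $\delta_l$, we get
\[
\|B_{\beta_l}(w_\ii)\|\le CL\sqrt{s/d}\,\big(\eta^l+\|\delta_l\|_2\big)+C\|\delta_l\|_2 .
\]
The right-hand side of \eqref{eq:off} is therefore at most $C(\eta+L\sqrt{s/d})$, which is at most $1/2$ when $C_0$ is large.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{pr:fail}}

Let $(U_i,U'_i)$ be independent copies of a standard Gaussian pair with correlation $x$. For both measures, $\D(U_1,U'_1)$ is the correlation between $h(U_1,U_2,U_3)$ and $h(U'_1,U'_2,U'_3)$ for a bounded, centered, nonzero function $h$. For HSIC, $h$ is the doubly centered kernel of the first two arguments. For projection correlation, it is the angle between $U_1-U_3$ and $U_2-U_3$, centered in each of the first two arguments. The Hermite expansion of $h$ gives
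\[
\D(U_1,U'_1)=\psi(x):=\sum_{m\ge1}c_mx^m,\qquad c_m\ge0,\quad\sum_mc_m=1.
\]
A bounded nonconstant function is not a polynomial, so at least two of the $c_m$ are positive. Hence $y\mapsto\log\psi(e^y)$ is strictly convex, and $x\mapsto\psi(x)/\psi(\rho x)$ is strictly increasing on $(0,1)$. Since $a<\rho$,
\begin{equation}\label{eq:super}
\psi(a\rho)\psi(\rho)/\psi(\rho^2)>\psi(a).
\end{equation}
The matrix $(\psi(\Sigma_{kl}))_{k,l}$ is positive definite by the Schur product theorem, so $\mathbb L$ is strictly convex. Let $\theta=(0,c,\ldots,c)$ with $c=\psi(a\rho)/(1+(p-2)\psi(\rho^2))>0$. Then $\partial_k\mathbb L(\theta)=0$ for $k\ge2$. Moreover, $\partial_1\mathbb L(\theta)=(p-1)c\,\psi(\rho)-\psi(a)$, which is positive for large $p$ by \eqref{eq:super}. Thus $\theta$ is the unique minimizer over $\Rb_+^p$. \qed

\subsection{Proof of Theorem \ref{th:order}}

There are finitely many sets $T$, so we fix one and write $v_k=\Sigma_{Tk}$. Choose $g$ in a fixed orthonormal basis of $\Gc$ such that $P=\langle g,P_m\rangle$ involves a variable in $\Sc\setminus T$. If $m\ge2$, we take $\Sigma$ outside the null set of Lemma \ref{le:rank}.

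\medskip\noindent\emph{Part (i).} The evaluation map is injective on $\Vc_1$. This follows from Lemma \ref{le:rank} if $m\ge2$, and from the invertibility of $\Sigma$ if $m=1$. Hence there is $z\in\Rb^p$ such that
\begin{equation}\label{eq:sep}
\sum_kz_kR(v_k)=0\quad\text{for all }R\in\Vc_0,\qquad\sum_kz_kP(\Sigma_{\Sc k})=1 .
\end{equation}
Let $F'$ encode a mechanism depending only on $x_T$. By \eqref{eq:slice} applied to $F'$, there is $R\in\Vc_0$ such that $\Eb[\langle g,F'(X)\rangle H_{m,k}(X_k)]=R(v_k)$ for all $k$. By \eqref{eq:slice} applied to $F_\eps$ and the Cauchy--Schwarz inequality,
\begin{align*}
m!\,\eps&=\sum_kz_k\,\Eb\big[\langle g,F_\eps(X)-F'(X)\rangle H_{m,k}(X_k)\big]\\
&\le\Big(\sum_k|z_k|\,\|H_{m,k}(X_k)\|_{L^2}\Big)\max_k\big\|\Eb[F_\eps(X)-F'(X)|X_k]\big\|_{L^2}.
\end{align*}
Taking the infimum over $F'$ proves (i).

\medskip\noindent\emph{Part (ii).} Since $t<p\le N$, we have $m\ge2$. By Lemma \ref{le:rank}, there are forms $\Lambda_k\in\Vc_0$ with
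\begin{equation}\label{eq:lagr}
\Lambda_k(v_l)=\mathbf 1(k=l),\qquad k,l\in[p].
\end{equation}
In particular $v_k\ne0$, so there are linear forms $\ell_k$ with $\ell_k(v_k)=1$. For $h<m$, the form $P_h$ involves only variables in $\Sc\cap T$, and we let $P'_h=P_h$, regarded as a form in $u_T$. For $h\ge m$, we let
\[
P'_h=\sum_kP_h(\Sigma_{\Sc k})\,\Lambda_k\,\ell_k^{\,h-m}.
\]
In both cases, $P'_h(v_k)=P_h(\Sigma_{\Sc k})$ for all $k$.

Gaussian convolution is a linear bijection on polynomials. For every $h_0$, there is thus a polynomial $F^\circ$ in $x_T$ with $\Eb[F^\circ(X_T+u)]=\sum_{h=1}^{h_0}P'_h(u)$. By \eqref{eq:slice}, $\Eb[F^\circ(X_T)|X_k]$ is the Hermite expansion of $\Eb[F(X)|X_k]-\Eb[F(X)]$, truncated at degree $h_0$. Given $\eta>0$, choose $h_0$ so that the truncation error is at most $\eta$ in $L^2$ for every $k$.

It remains to turn $F^\circ$ into a mechanism. Its coefficients are linear combinations of those of $P_1,\ldots,P_{h_0}$. By the remark after \eqref{eq:G},
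\[
F^\circ(x_T)=\Eb[K(x_T,X_\Sc)\phi(Y)],\qquad K(x,x')=\sum_ia_i(x)w_i(x'),
\]
for finitely many real polynomials $a_i,w_i$ with $\Eb[w_i(X_\Sc)]=0$. Approximate each $a_i$ in $L^2$ by a bounded function, and each $w_i$ by a bounded centered function. This yields a bounded $\widetilde K$ whose associated function $\widetilde F^\circ$ is within $\eta$ of $F^\circ$ in $L^2$. As soon as $\eps\sup|\widetilde K|\le1$,
\[
Q'(\cdot|x)=\Eb\big[(1+\eps\widetilde K(x_T,X_\Sc))\,\mathbf 1(Y\in\cdot)\big]
\]
is a mechanism. It depends only on $x_T$ and is encoded by $\Eb[F(X)]+\eps\widetilde F^\circ$. Hence $\Delta_\eps(T)\le2\eta\eps$ for small $\eps$, which proves (ii).

\medskip\noindent\emph{Part (iii).} Let $\Bc$ denote the class of band-limited functions, in any dimension. They are bounded and entire. The class is stable under sums, products and composition with linear maps. Gaussian convolution is a bijection of $\Bc$ that preserves real functions in both directions, since it multiplies the spectral measure by a positive, continuous, even function. Finally, suppose that $h(\tau)=\int e^{i\tau y}\mu(dy)$ is in $\Bc$ and $h(0)=0$. Then
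\[
h(\tau)/\tau=i\int\!\!\int_0^ye^{i\tau y'}dy'\,\mu(dy)
\]
is also in $\Bc$.

Let $f=Q(\{1\}|\cdot)$. The orders do not depend on $\phi$, so we may take $F=f$, and then $G\in\Bc$. Let $G_0(u_T)=G(u_{\Sc\cap T},0)$ and
\[
h_k(\tau)=G(\tau\Sigma_{\Sc k})-G_0(\tau v_k).
\]
By the definition of $m$, $h_k(\tau)=O(\tau^m)$ at zero. So $h_k(\tau)/\tau^j$ is in $\Bc$ for $0\le j\le m$. Let $\chi$ be a real function on $\Rb^T$ with $\chi(0)=1$ whose Fourier transform is smooth and compactly supported. Every polynomial multiple of $\chi$ is in $\Bc$. Put $\pi_k(u)=u-\ell_k(u)v_k$ and
\[
G'(u)=G_0(u)+\sum_{k=1}^p\Lambda_k(u)\,\frac{h_k(\ell_k(u))}{\ell_k(u)^m}\,\chi(\pi_k(u)).
\]
Substituting $u=\ell_k(u)v_k+\pi_k(u)$ gives $\Lambda_k(u)=\sum_{j=0}^m\ell_k(u)^{m-j}\Lambda_{kj}(\pi_k(u))$ for some polynomials $\Lambda_{kj}$. The $k$-th summand of $G'$ is thus the sum over $j$ of the products of $h_k(\ell_k)/\ell_k^{\,j}$ and $(\Lambda_{kj}\chi)\circ\pi_k$. Hence $G'\in\Bc$. By \eqref{eq:lagr},
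\[
G'(\tau v_k)=G_0(\tau v_k)+h_k(\tau)=G(\tau\Sigma_{\Sc k})\qquad\text{for all }\tau\text{ and }k.
\]
Let $f'\in\Bc$ be the real function with $\Eb[f'(X_T+u)]=G'(u)$. By \eqref{eq:slice},
\begin{equation}\label{eq:match}
\Eb[f'(X_T)|X_k]=\Eb[f(X_\Sc)|X_k],\qquad k\in[p].
\end{equation}
Since $f'$ is bounded, for any $c\in(0,1)$ the function $(1-\eps)c+\eps f'$ takes values in $[0,1]$ when $\eps$ is small. By \eqref{eq:match}, it defines a binary mechanism with the same pairwise laws as $(1-\eps)c+\eps f$. We conclude by taking $c=\Pb(Y=1)$, which lies in $(0,1)$ because $s\ge1$. \qed

\subsection{Proof of Theorem \ref{th:main}}

(i) By Lemma \ref{le:two}, for almost every $\Gamma$ all the orders are at most two. Fix such a $\Gamma$ and a set $T\ne\Sc$ of size $s$. Then $N\le s(s+1)/2<p$, so \eqref{eq:sep} has a solution for almost every $\Sigma$ with $\Sigma_{\Sc\Sc}=\Gamma$. The set of $\Sigma$ for which \eqref{eq:sep} is solvable for some $m\le2$ and some basis vector $g$ is Borel, since it is defined by the ranks of matrices that are continuous in $\Sigma$. By Fubini's theorem it has full measure, and $T$ is not compatible on it. Finally, since $p>s$, a set with fewer than $s$ elements is contained in a set of size $s$ other than $\Sc$. It is therefore not compatible either.

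(ii) Let $f=(1+\cos(x_1+\cdots+x_s))/2$. For every $\Gamma$, the function $G-1/2$ is a positive multiple of $\cos(u_1+\cdots+u_s)$, so all the orders equal two. By Lemma \ref{le:rank} and Fubini's theorem, for almost every $\Sigma$, quadratic forms satisfying \eqref{eq:lagr} exist for every $T\ne\Sc$ of size $s$. The proof of Theorem \ref{th:order}(iii) with $c=1/2$ gives the claim. Since a countable union of null sets is null, there is an integer $j$ such that the conclusion of (i) fails for the mechanism with $\eps=1/j$. This proves the equivalence.

The proof of (ii) uses only the positive definiteness of $\Sigma$ and \eqref{eq:lagr}. Both hold almost surely under Assumption \ref{as:design}(a) with $d\ge s$. Indeed, $(v_k)_{k\in T}$ is a basis, and given $W_T$ the other $v_k$ are independent and have densities. Each of them almost surely raises the rank of the evaluation map on quadratic forms by one, as long as $p\le s(s+1)/2$. \qed

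\subsection{Proof of Theorem \ref{th:cat}}

Let $\mathcal A$ be the space of additive functions $\sum_ka_k(x_k)$, which has dimension $D=1+p(q-1)$. Let $\mathcal F$ be the space of functions of $x_T$, which has dimension $q^t$. Choose $j\in\Sc\setminus T$ and an event $E$ such that $f=Q(E|\cdot)$ depends on $x_j$. After relabeling the categories, $f(0)\ne f(e_j)$, where $e_1,\ldots,e_p$ are the coordinate vectors.

Consider a list of points made of $0$, of all the $ie_k$ with $k\in T$ and $1\le i<q$, and of some points $y+ie_k$ with $k\notin T$, $1\le i<q$ and $y$ supported on $T$. Suppose that each pair $(k,i)$ is used at most once. The functions $1$ and $\mathbf 1(x_k=i)$ then give a triangular evaluation matrix, so the evaluations at these points are linearly independent on $\mathcal A$.

If $D\le q^t$, we use all the pairs and choose the $y$ so that the $D$ points have distinct restrictions to $T$. Their evaluations are then also independent on $\mathcal F$. If $D>q^t$, we use the point $e_j$ together with $q^t$ other points whose restrictions to $T$ take every value once. These $q^t+1$ evaluations are independent on $\mathcal F\oplus\Rb f$, because $f(0)\ne f(e_j)$.

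Let $X$ be uniform on the list. The bilinear form $(a,h)\mapsto\Eb[a(X)h(X)]$ then has rank $D$ on $\mathcal A\times\mathcal F$ in the first case. It has rank $q^t+1$ on $\mathcal A\times(\mathcal F\oplus\Rb f)$ in the second. Its minors are polynomials in the law $\mu$ of $X$, so the same holds for almost every $\mu$.

If $D>q^t$, it follows that there is no $f'\in\mathcal F$ with $f-f'$ orthogonal to $\mathcal A$ in $L^2(\mu)$. Hence $T$ is not compatible. If $D\le q^t$, there is a linear map $h\mapsto\mathcal Jh\in\mathcal F$ such that $h-\mathcal Jh$ is orthogonal to $\mathcal A$. Since $\mu$ is positive, we can write $\mathcal J(h-\Eb[h(X)])(x)=\Eb[K(x_T,X)h(X)]$, and taking $h=1$ shows that $\Eb[K(x_T,X)]=0$. For small $\eps$,
\[
Q'(\cdot|x)=\Eb\big[(1+\eps K(x_T,X))\,Q(\cdot|X)\big]
\]
is a mechanism depending only on $x_T$. For every event $E'$, the function $Q'(E'|\cdot)-Q_\eps(E'|\cdot)$ is orthogonal to $\mathcal A$. So $Q'$ and $Q_\eps$ have the same pairwise laws. \qed

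\subsection{Proof of Theorem \ref{th:lift}}

Write $Z=X-V$. Given $W$, this is a Gaussian vector with covariance $\Phi=\alpha WW^\top$. Let $\overline F(x)=\Eb[F(V_\Sc+x)]$, so that $G(u)=\Eb[\overline F(Z_\Sc+u)]$.

\medskip\noindent\emph{The signal.} By Wiener's theorem \cite[Chapter 9]{rudin1991}, convolution with an integrable function whose Fourier transform has no zero is injective on bounded functions. Apply this to the law of $-V_\Sc$ convolved with a Gaussian density, and to the increments of $F$ in the direction $e_j$. It follows that $\overline F$ depends on every $x_j$ with $j\in\Sc$. Since $d\ge s$, the Wishart matrix $\Phi_{\Sc\Sc}$ has a density. Lemma \ref{le:two}, applied to $\overline F$, then gives $\min_{j\in\Sc}\gamma_j>0$ almost surely.

\medskip\noindent\emph{The approximation errors.} Fix $m$, write $\theta=\theta^{(m)}$ and $\widehat\theta=\widehat\theta^{(m)}$, and work on $\mathcal E$. For an array indexed by $[p]$, let $\|\cdot\|_{(p)}=p^{-1/2}\|\cdot\|_2$. The eigenvalues of $\Phi_{\Sc\Sc}$ are at least $\sigma^2/4$. Formula \eqref{eq:G} for $\overline F$ and Bessel's inequality give $\|\theta\|_2\le\sqrt2\,(2/\sigma)^m$. Hence
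\[
1+\|\theta\|_1\le7s/\sigma^2\le M .
\]
We claim that
\begin{equation}\label{eq:bias}
\|r-A\theta\|_{(p)}\le\lambda M .
\end{equation}
In case (a), the left-hand side is zero by \eqref{eq:slice}. In case (b), \eqref{eq:slice} applied to $Z$ and $\overline F$ gives
\[
r_k-(A\theta)_k=\Cov\big(X_k^m-Z_k^m,\phi(Y)\big)+\sum_\ii\Big(\prod_a\Phi_{ki_a}-A_{k\ii}\Big)\theta_\ii .
\]
Any square integrable random vector $\xi$ satisfies $\sum_k\|\Cov(\xi_k,\phi(Y))\|^2\le\|\Cov(\xi)\|_{\rm op}$. Here $\xi_k$ is $V_k$ or $V_k^2+2V_kZ_k$. The covariance of $(V_kZ_k)_k$ is the entrywise product of $\Psi$ and $\Phi$, whose norm is at most $\kappa\max_k\Phi_{kk}\le4\kappa$. So the first term has $\ell_2$ norm at most $C\sqrt\kappa$. In the second term, the bracket is bounded by $5\sum_a|\Psi_{ki_a}|$, whose $\ell_2$ norm over $k$ is at most $10\sqrt\kappa$. Thus $\|r-A\theta\|_{(p)}\le C\omega(1+\|\theta\|_1)$, which proves \eqref{eq:bias}.

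On $\mathcal E$, the variables $X_k$, $X_kX_l$, $\phi(Y)$ and $X_k^m\phi(Y)$ satisfy the condition of (I3) with an absolute $K$. Since $C_0\sqrt{L/n}\le\lambda\le1$, a union bound shows that, with probability at least $1-p^{-2}$,
\begin{equation}\label{eq:sample}
\|\widehat r-r\|_\infty\le\lambda,\qquad\max_{k,\ii}|\widehat A_{k\ii}-A_{k\ii}|\le\lambda .
\end{equation}

\medskip\noindent\emph{The basic inequality.} Up to a constant, the objective in \eqref{eq:lift} at a point $\theta'$ is $\frac12\|\widehat r-\widehat A\theta'\|_{(p)}^2+\lambda\|\theta'\|_1$. By \eqref{eq:bias} and \eqref{eq:sample}, $\|\widehat r-\widehat A\theta\|_{(p)}\le2\lambda M$. With $\rho=\|\widehat r-\widehat A\widehat\theta\|_{(p)}$, the optimality of $\widehat\theta$ gives
\begin{equation}\label{eq:opt}
\rho^2/2+\lambda\big(\|\widehat\theta\|_1-\|\theta\|_1\big)\le2\lambda^2M^2 .
\end{equation}
Since $\lambda M\le1$, we get $1+\|\widehat\theta\|_1\le3M$. Let $\delta=\widehat\theta-\theta$. Using \eqref{eq:bias} and \eqref{eq:sample} again, we obtain $\|A\delta\|_{(p)}\le\rho+4\lambda M$.

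\medskip\noindent\emph{Use of the certificates.} Put $x=\sum_{\ii\notin\Sc^m}\|\delta_\ii\|$ and $y=\max_{\ii\in\Sc^m}\|\delta_\ii\|$. If $z$ is given by Lemma \ref{le:cert} for a $\Gc$-valued array $\beta_0$, then
\begin{equation}\label{eq:dual}
\Big|\sum_{\ii\in\Sc^m}\langle\beta_{0,\ii},\delta_\ii\rangle\Big|\le\|z\|_\infty\|A\delta\|_1+\frac x2+\frac y8\le E+\frac x2+\frac y8,\qquad E:=CM(\rho+4\lambda M).
\end{equation}
For a real array $\beta_0$, the same bound holds for $\|\sum_\ii\beta_{0,\ii}\delta_\ii\|$. We apply the lemma to at most $s^2+1$ arrays.

First, for each $\ii\in\Sc^m$, take the indicator of the set of permutations of $\ii$. Since $\delta$ is symmetric, we get $y\le E+x/2+y/8$, that is, $y\le(8E+4x)/7$. Second, take $\beta_{0,\ii}=\theta_\ii/\|\theta_\ii\|$ with $0/0=0$. This array is a function of $W_\Sc$. By the convexity of the norm and \eqref{eq:dual},
\[
\|\widehat\theta\|_1-\|\theta\|_1\ge x-\Big(E+\frac x2+\frac y8\Big)\ge\frac37x-\frac87E .
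\]
Inserting this in \eqref{eq:opt} yields $\rho^2/2+3\lambda x/7\le C\lambda M\rho+C\lambda^2M^2$. Hence $\rho\le C\lambda M$, and then $E$, $x$ and $y$ are all at most $C\lambda M^2$. This is the announced bound on $\|\delta\|_\infty$.

Over the two values of $m$, the probability of failure is at most $p^{-7}+2p^{-2}+2(s^2+1)p^{-5}\le1/p$. The inclusions for $\widehat\Sc$ follow because $|\widehat\gamma_j-\gamma_j|\le\nu$ for all $j$, and $\gamma_j=0$ for $j\notin\Sc$. \qed

\subsection{Proof of Corollary \ref{co:lift}}

Since $\kappa\le\sqrt p$, condition \eqref{eq:dim} holds for large $p$. Moreover, $M=O(\log^4p)$ and $\omega\le p^{-1/4}$. For each $j\in\Sc$, Lemma \ref{le:two} applied to $\overline F$ gives a nonzero analytic function $h_j$, which does not depend on $p$, such that $\gamma_j\ge|h_j(\Phi_{\Sc\Sc})|$. Let $a_j<\infty$ be its order of vanishing at $\sigma^2I_s$.

By the central limit theorem, $\sqrt d\,(\Phi_{\Sc\Sc}-\sigma^2I_s)$ converges in law to a Gaussian matrix $\Xi$ that has a density on the symmetric matrices. By Taylor's formula, $d^{a_j/2}h_j(\Phi_{\Sc\Sc})$ converges in law to a nonzero form evaluated at $\Xi$, which is almost surely nonzero. With $a'=1+\max_ja_j$, it follows that
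\[
\Pb\Big(\min_{j\in\Sc}\gamma_j\ge(\log p)^{-a'}\Big)\to1 .
\]
If $a$ is large enough and $n\ge(\log p)^a$, then $\sqrt\lambda=o(M^{-2})$ and $\sqrt\lambda=o((\log p)^{-a'})$. For large $p$, we thus have $\lambda\le1/M$ and $C_1\lambda M^2\le\nu<(\log p)^{-a'}/2$. Theorem \ref{th:lift} gives the result. \qed

\end{document}
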